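\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Pol}{{\mathcal P}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\lin}{\operatorname{lin}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A formula for polynomials representing polyhedra]{A formula for polynomial inequalities representing polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Bosse, Gr\"otschel and Henk that every $n$-dimensional polytope in $\R^n$ is the solution set of at most $2n-1$ explicitly constructible polynomial inequalities. The proof needs only $n$ inequalities and applies to every $n$-dimensional polyhedron in $\R^n$, so it also yields the sharp bound of Averkov and Br\"ocker. The polynomials come from one closed formula, which is verified with Farkas' lemma and elementary inequalities.
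\end{abstract}

\maketitle

\section{Introduction}

Br\"ocker and Scheiderer showed that any finite system of non-strict polynomial inequalities in $n$ real variables is equivalent to one with at most $n(n+1)/2$ members (see \cite{Br,Sch}). Their arguments do not produce the smaller system, and this has led to a search for constructions in the case of linear inequalities.

Bernig \cite{Be} described convex polygons by two polynomials. Gr\"otschel and Henk \cite{GH} described simple $n$-dimensional polytopes by at most $n^n$ polynomials, and observed that no $n$-dimensional polytope can be described by fewer than $n$. Bosse, Gr\"otschel and Henk \cite{BGH} then constructed $2n-1$ polynomials for arbitrary polytopes, $2n-2$ for pointed cones and $2n$ for polyhedra. They approximate the cone at each face by a semi-algebraic cone, prove inclusions between the approximations, and multiply the resulting polynomials. Their conjecture that $n$ polynomials suffice was proved by Averkov and Henk for simple polytopes \cite{AH1} and in dimension three \cite{AH2}, and by Averkov and Br\"ocker \cite{AB} in general. The proof in \cite{AB} is an induction over vertex figures. It glues local solutions by means of separation theorems, Stone--Weierstrass approximation and the H\"ormander--{\L}ojasiewicz inequality, and it gives no bound on the degrees.

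Here we write down $n$ polynomials and check them directly. The argument uses no approximation of convex sets, no induction on the dimension and no real algebraic geometry.

To state the results, recall that a polyhedron is an intersection of finitely many closed halfspaces, and that a polytope is a bounded polyhedron. A polyhedral cone $C$, always with apex $0$, is pointed if $C\cap(-C)=\{0\}$. A form is a homogeneous polynomial. As in \cite{BGH} we write
\[
 \Pol(\pp_1,\dots,\pp_l):=\{x\in\R^n:\pp_1(x)\ge0,\dots,\pp_l(x)\ge0\}.
\]

\begin{theorem}\label{thm:cones}
Let $n\ge2$ and let $C\subset\R^n$ be an $n$-dimensional pointed polyhedral cone. The linear form $\pp_0$ and the forms $\pp_1,\dots,\pp_{n-1}$ of even degree given in Definition \ref{def:polynomials} satisfy
\[
 C\cup(-C)=\Pol(\pp_1,\dots,\pp_{n-1})\quad\text{and}\quad
 C=\Pol(\pp_0,\pp_1,\dots,\pp_{n-1}).
\]
\end{theorem}

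Setting one variable equal to $1$ in the first identity gives the main result.

\begin{theorem}\label{thm:polytopes}
Let $n\ge1$ and let $P\subset\R^n$ be an $n$-dimensional polytope or, more generally, an $n$-dimensional polyhedron containing no line. Then $P$ is the solution set of $n$ explicitly constructible polynomial inequalities.
\end{theorem}

\begin{corollary}\label{cor:polyhedra}
Every $n$-dimensional polyhedron in $\R^n$ is the solution set of at most $n$ explicitly constructible polynomial inequalities.
\end{corollary}

These statements contain the three bounds of \cite{BGH}: $2n-2$ for pointed cones (where $n\ge2$ is necessary), $2n-1$ for polytopes and $2n$ for polyhedra. The bound $n$ itself is due to \cite{AB}. Our contribution is the formula and its proof, which for integer data also give an explicit degree bound (Remark \ref{rem:integer}).

Several ingredients come from the papers above. The sums of the constraints active on a face, their grouping by dimension, and the passage to a critical face of least dimension are from \cite{GH,BGH}. Tolerances that depend on the dimension of the face occur in \cite{BGH}, and sums of high powers are used as in \cite[Lemma 2.6]{GH}. Weighted sums of local polynomials, and forms of even degree describing $C\cup(-C)$, appear in \cite{AH2,AB}. No result of these papers is used in our proofs.

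Section 2 contains the one fact about faces that we need. In Section 3 we define the polynomials and prove the results. Section 4 comments on the degrees.

\section{Comparing faces}

We use basic facts about faces of polyhedra, for which see \cite{Zi}, and Farkas' lemma in the following form: if a linear form is non-negative on the solution set of finitely many homogeneous linear constraints $g=0$ or $g\ge0$, then it is a linear combination of the forms $g$, with non-negative coefficients at the inequalities.

Let $n\ge2$ and let
\[
 C=\{x\in\R^n:\ell_i(x)\ge0,\ 1\le i\le m\}
\]
be an $n$-dimensional pointed cone, given by exactly one linear form $\ell_i$ for each facet. For $0\le k\le n-1$ let $\F_k$ be the set of its $k$-dimensional faces ($k$-faces), and let $f$ be the total number of these faces. Thus $f>m\ge2$. For such a face $F$ put
\[
 I_F:=\{i:\ell_i=0\text{ on }F\},\qquad
 s_F:=\sum_{i\in I_F}\ell_i,\qquad
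 q_F:=\sum_{i\in I_F}\ell_i^2 .
\]
The equations $\ell_i=0$, $i\in I_F$, define the linear hull $\lin(F)$, and $F\subset F'$ holds if and only if $I_{F'}\subset I_F$. On $C$ the form $s_F$ is non-negative and vanishes exactly on $F$. On all of $\R^n$ we have
\begin{equation}\label{eq:basic}
 |\ell_i\ell_j|\le q_F\quad(i,j\in I_F),\qquad s_F^2\le m\,q_F .
\end{equation}

\begin{lemma}\label{lem:farkas}
One can compute an integer $K\ge f$ with the following property. For $1\le k\le n-1$, $F\in\F_k$ and $i\notin I_F$ there is a $\lambda\in[1/K,K]$ such that
\[
 \ell_i(x)\ \ge\ \lambda\min_{G\in\F_{k-1}}s_G(x)-K\sqrt{q_F(x)}
 \qquad\text{for all }x\in\R^n .
\]
\end{lemma}

\begin{proof}
Within $\lin(F)$ the cone $F$ is cut out by its facet inequalities $s_G\ge0$, where $G\in\F_{k-1}$ and $G\subset F$. Since $\ell_i\ge0$ on $F$, Farkas' lemma gives
\begin{equation}\label{eq:farkas}
 \ell_i=\sum_{G\in\F_{k-1},\ G\subset F}\lambda_G\,s_G+\sum_{j\in I_F}\mu_j\,\ell_j,
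 \qquad \lambda_G\ge0 .
\end{equation}
The number $\lambda:=\sum_G\lambda_G$ is positive because $\ell_i$ does not vanish identically on $F$. Find such coefficients by linear programming for each of the finitely many pairs $(F,i)$, and choose $K\ge f$ so that always $1/K\le\lambda\le K$ and $\sum_j|\mu_j|\le K$. The inequality follows, as $|\ell_j|\le\sqrt{q_F}$ for $j\in I_F$.
\end{proof}

\section{Summing over faces}

\begin{definition}\label{def:polynomials}
With $K$ from Lemma \ref{lem:farkas} let $M:=8K^5$ and $N:=M^{4n+2}$. For $0\le k\le n-1$ define the rational functions
\[
 u_k:=\sum_{F\in\F_k}\frac{s_F}{q_F},\qquad
 w_k:=\sum_{F\in\F_k}\ \sum_{i,j\in I_F}\frac1{q_F}
 \Bigl(1-\frac{\ell_i\ell_j}{q_F}\Bigr)^{N}.
\]
Put $\pp_0:=s_{\{0\}}=\ell_1+\dots+\ell_m$ and, for $1\le k\le n-1$,
\[
 \pp_k:=\bigl(m^2\,u_{k-1}u_k-w_{k-1}\bigr)
 \prod_{F\in\F_k}q_F\prod_{G\in\F_{k-1}}q_G^{\,N+1}.
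\]
\end{definition}

The two products clear the denominators, so for $k\ge1$ we obtain a form $\pp_k$ of even degree. Wherever these products are non-zero, $\pp_k$ has the sign of $m^2u_{k-1}u_k-w_{k-1}$. By \eqref{eq:basic}, every summand of $w_k$ is non-negative wherever it is defined.

The idea of the proof is to find, for a point outside the cone, a $k$-face $F$ that is close to the point while all faces of lower dimension are far away. If $s_F$ is distinctly negative at the point, the term $s_F/q_F$ makes $u_k$ negative. If not, two of the forms active on $F$ have opposite signs there, and this makes $w_k$ large.

\begin{proof}[Proof of Theorem \ref{thm:cones}]
Since $\pp_0\ge0$ on $C$ and $\pp_0<0$ on $(-C)\setminus\{0\}$, it suffices to prove the first identity. All functions below are evaluated at the point $x$ under consideration.

First let $x$ be an interior point of $C$, so that all $\ell_i>0$ and $s_F\ge\sqrt{q_F}$ for all $F$. Let $1\le k\le n-1$. Each $G\in\F_{k-1}$ lies in some $F\in\F_k$, and hence
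$u_k\ge s_F/q_F\ge q_F^{-1/2}\ge q_G^{-1/2}$. As $0\le1-\ell_i\ell_j/q_G<1$ for $i,j\in I_G$, we get
\begin{equation}\label{eq:inside}
 m^2u_{k-1}u_k=m^2\sum_{G\in\F_{k-1}}\frac{s_G}{q_G}\,u_k
 \ \ge\ m^2\sum_{G\in\F_{k-1}}\frac1{q_G}\ >\ w_{k-1}.
\end{equation}
So $\pp_k>0$ in the interior of $C$. By continuity and evenness, $\pp_k\ge0$ on $C\cup(-C)$.

Now let $x\notin C\cup(-C)$. We show that one of $\pp_1,\dots,\pp_{n-1}$ is negative at $x$. Multiplying $x$ by a non-zero scalar does not change their signs. After doing so and renumbering the $\ell_i$, we may assume
\[
 s_{\{0\}}\ge0\qquad\text{and}\qquad \ell_1=\min_i\ell_i=-1 .
\]
Choose the least $k$ for which some $F\in\F_k$ satisfies $s_F<M^{n-k}$, and fix such an $F$. It exists because the facet defined by $\ell_1$ satisfies the condition. Put $T:=M^{n-k}\ge M$. From $|\ell_i|\le\ell_i+2$ we obtain
\begin{equation}\label{eq:qF}
 \sqrt{q_F}\le\sum_{i\in I_F}|\ell_i|\le s_F+2m\le2T .
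\end{equation}
If $k\ge1$, then $s_G\ge MT$ for all $G\in\F_{k-1}$ by the choice of $k$, and Lemma \ref{lem:farkas} gives
\[
 \ell_i\ge MT/K-2KT\ge2T\qquad\text{for all }i\notin I_F .
\]
For $k=0$ there is no such $i$. In either case $1\in I_F$, and so $q_F\ge1$. Moreover, for every other $k$-face $F'$ the set $I_{F'}$ contains an index outside $I_F$, whence
\begin{equation}\label{eq:others}
 s_{F'}\ge2T-m\ge M\quad\text{and}\quad q_{F'}\ge1
 \qquad\text{for all }F'\in\F_k\setminus\{F\}.
\end{equation}

\smallskip
\emph{Case 1: $s_F\le-1/(2K)$.} Then $k\ge1$, because $s_{\{0\}}\ge0$. We have $q_F\le4m^2$ by \eqref{eq:qF}, and $s_{F'}/q_{F'}\le m/s_{F'}\le m/M$ for the other $k$-faces by \eqref{eq:basic} and \eqref{eq:others}. Since $m<f\le K$,
\[
 u_k\le-\frac1{8Km^2}+\frac{fm}{M}<-\frac1{8K^3}+\frac{K^2}{8K^5}=0 .
\]
For all $G\in\F_{k-1}$ we have $s_G>0$, so $q_G>0$, and therefore $u_{k-1}>0$ and $w_{k-1}\ge0$. No denominator vanishes, and $\pp_k(x)<0$.

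\smallskip
\emph{Case 2: $s_F>-1/(2K)$.} Then $I_F\ne\{1\}$, so $F$ is not a facet and $k\le n-2$. Let $E\in\F_{k+1}$. If $1\in I_E$, then $q_E\ge1$. Otherwise we apply Lemma \ref{lem:farkas} to $E$ and $i=1$. As $s_{F'}>-1/(2K)$ for all $k$-faces $F'$, it yields
\[
 -1=\ell_1\ge-\tfrac12-K\sqrt{q_E}.
\]
Thus $\sqrt{q_E}\ge1/(2K)$ for all $E\in\F_{k+1}$, and we already know this bound for all $E\in\F_k$. So no denominator vanishes, and $|s_E|/q_E\le2K\sqrt m$ for all these faces by \eqref{eq:basic}. Hence
\[
 m^2u_ku_{k+1}\le m^2\bigl(2Kf\sqrt m\,\bigr)^2\le4K^7 .
\]
In $w_k$ we keep only the summands belonging to $F$ with $i=1$ and $j\ne1$. Since $\ell_j/q_F\ge-1$, Bernoulli's inequality gives $(1+\ell_j/q_F)^N\ge N\ell_j/q_F$. With $s_F+1\ge1/2$, \eqref{eq:qF} and $T\le M^n$ we find
\[
 w_k\ge\sum_{j\in I_F\setminus\{1\}}\frac{N\ell_j}{q_F^2}
 =\frac{N(s_F+1)}{q_F^2}\ge\frac{N}{32M^{4n}}=2K^{10}>4K^7 .
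\]
Therefore $\pp_{k+1}(x)<0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:polytopes}]
Let $P=\{x\in\R^n:a_i\cdot x\le b_i,\ 1\le i\le r\}$ and
\[
 C:=\{(x,t)\in\R^{n+1}:t\ge0,\ \ b_it-a_i\cdot x\ge0,\ 1\le i\le r\}.
\]
This cone has dimension $n+1$, and it is pointed because $P$ contains no line. Delete redundant inequalities and let $\pp_1,\dots,\pp_n$ be the forms of even degree that Theorem \ref{thm:cones} provides for $C$. A point $(x,1)$ never lies in $-C$, and it lies in $C$ exactly if $x\in P$. Hence
\[
 P=\{x\in\R^n:\pp_1(x,1)\ge0,\dots,\pp_n(x,1)\ge0\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:polyhedra}]
For $P=\R^n$ no inequality is needed. Otherwise write $P$ as above, let $V$ be the span of the $a_i$, and let $\pi$ be the orthogonal projection onto $V$. Then $P=\pi^{-1}(P\cap V)$, and $P\cap V$ is a full-dimensional polyhedron in $V$ containing no line. Compose the $\dim V\le n$ polynomials of Theorem \ref{thm:polytopes} with $\pi$.
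\end{proof}

\begin{remark}\label{rem:integer}
Suppose that the $\ell_i$ have integer coefficients of absolute value at most $A$. Then the $\pp_k$ have integer coefficients, and one may simply take
\[
 K=n\Delta,\qquad\text{where }\Delta:=n!\,(mA)^n .
\]
Indeed, by Carath\'eodory's theorem we may assume that the forms occurring with non-zero coefficients on the right of \eqref{eq:farkas} are linearly independent. There are then at most $n$ of them, and by Cramer's rule each non-zero coefficient has absolute value between $1/\Delta$ and $\Delta$. Also $f\le m^n\le K$, since each face is cut out of $C$ by at most $n$ of the equations $\ell_i=0$. For $k\ge1$ the degree of $\pp_k$ is
\[
 2\,|\F_k|+2(N+1)\,|\F_{k-1}|-2\ \le\ 2f(N+1),
\]
which for this $K$ is at most $(mA)^{O(n^2)}$.
\end{remark}

\section{Outlook}

The number of inequalities in Theorem \ref{thm:polytopes} cannot be lowered for any polytope \cite[Corollary 2.2]{GH}, so what remains to be improved is their size. We have chosen the constants to keep the proof short, and the resulting degrees are far too large for the applications to combinatorial optimisation suggested in \cite{GH,BGH}. Through $K$, our degree bound also depends on the coefficients of the linear description, and not just on the dimension and the number of facets. Only Case 2 of the proof requires $N$ to be large: by \eqref{eq:inside}, the forms $\pp_k$ are non-negative on the cone for every exponent $N\ge1$. It would be interesting to know how well small exponents approximate the polytopes of combinatorial optimisation, and for which of them a small exponent already gives an exact description.

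\begin{thebibliography}{BGH}

\bibitem[AB]{AB} G.~Averkov and L.~Br\"ocker, \emph{Minimal polynomial descriptions of polyhedra and special semialgebraic sets}, Adv. Geom. \textbf{12} (2012); arXiv:1002.0921.

\bibitem[AH1]{AH1} G.~Averkov and M.~Henk, \emph{Representing simple $d$-dimensional polytopes by $d$ polynomials}, Math. Program. \textbf{126} (2011), 203--230.

\bibitem[AH2]{AH2} G.~Averkov and M.~Henk, \emph{Three-dimensional polyhedra can be described by three polynomial inequalities}, Discrete Comput. Geom. \textbf{42} (2009), 166--186.

\bibitem[Be]{Be} A.~Bernig, \emph{Constructions for the theorem of Br\"ocker and Scheiderer}, Master's thesis, Universit\"at Dortmund, 1998.

\bibitem[BGH]{BGH} H.~Bosse, M.~Gr\"otschel and M.~Henk, \emph{Polynomial inequalities representing polyhedra}, Math. Program. \textbf{103} (2005), 35--44; arXiv:math/0307190.

\bibitem[Br]{Br} L.~Br\"ocker, \emph{On basic semialgebraic sets}, Exposition. Math. \textbf{9} (1991), 289--334.

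\bibitem[GH]{GH} M.~Gr\"otschel and M.~Henk, \emph{The representation of polyhedra by polynomial inequalities}, Discrete Comput. Geom. \textbf{29} (2003), 485--504.

\bibitem[Sch]{Sch} C.~Scheiderer, \emph{Stability index of real varieties}, Invent. Math. \textbf{97} (1989), 467--483.

\bibitem[Zi]{Zi} G.~M.~Ziegler, \emph{Lectures on Polytopes}, Graduate Texts in Mathematics 152, Springer, New York, 1995.

\end{thebibliography}

\end{document}
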